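\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Had}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Additivity and unbounded regularization of the quantum dynamic capacity formula for hybrid Hadamard-erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic capacity region of a quantum channel describes its trade-off between classical communication, quantum communication, and entanglement. Wilde and Hsieh showed that one channel use determines this region for Hadamard channels and for erasure channels, and they conjectured the same for hybrids of the two. We take a hybrid to be a flagged mixture of a noiseless channel, a Hadamard channel, and an erasure. When the noiseless branch is at least as likely as the erasure, so that the channel is degradable, we determine exactly the directions in which the dynamic capacity formula is additive for every Hadamard branch. We then exhibit one explicit degradable hybrid with a qubit input for which \emph{no} finite number of channel uses suffices: for every $n$, it achieves a pair of classical and quantum rates outside its $n$-letter region. Its classical capacity, its quantum capacity, and its classical capacity with limited entanglement are all single-letter. We also prove that the last of these is single-letter for every hybrid, and we find the full region of the mixed erasure and phase-erasure channel, for which the conjecture is true.
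\end{abstract}

\section{Introduction}

A noisy quantum channel can be combined with noiseless bits, qubits, and ebits, consuming some of these resources in order to generate others. The achievable net rates form the dynamic capacity region \cite{HW10,WH12}. It contains the classical-quantum trade-off of Devetak and Shor \cite{DS05} and Shor's classical capacity with limited entanglement \cite{Shor04}.

The known description of this region is a union of $n$-letter regions over all $n$, and one would like to know when the union can be cut short. Wilde and Hsieh \cite{WH12} reduced the question to the additivity of one family of functions, the quantum dynamic capacity formula. Building on Ref.~\cite{BHTW10}, they showed that one letter is enough for Hadamard channels, and they treated erasure channels by a different argument. They conjectured that additivity persists for channels that combine both behaviors, such as the phase-erasure channels of Ref.~\cite{BDS97}. They did not define this class. We take it to consist of the channels that transmit the input with probability $a$, apply a Hadamard channel with probability $\delta$, erase the input with probability $\epsilon$, and tell the receiver which of these happened.

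This paper has two main results. The first locates the boundary of the conjecture when $a\geq\epsilon$, in which case the hybrid is degradable. With the parameters $\lambda,\mu$ of Ref.~\cite{WH12}, the formula is additive for every Hadamard branch if and only if $(\lambda,\mu)$ lies outside the window
\[
1+\lambda a<(1+\lambda+\mu)\epsilon<1+\lambda(1-\epsilon).
\]
The window is empty for Hadamard channels ($\epsilon=0$) and for erasure channels ($\delta=0$). It opens only when the two are mixed.

The second result is that the failure cannot be repaired by taking more letters. Consider the channel that, with probability $1/3$ each, transmits a qubit, erases it, or measures it in the computational basis with error probability $1/200$ and delivers the outcome and the post-measurement state. This channel is degradable. We prove that, for every $n$, its classical-quantum trade-off is strictly better than the $n$-letter one. The gains that we prove are very small and occur near the classical capacity, in a direction that depends on $n$.

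Several earlier works are close to ours. Superadditive trade-offs were found in Refs.~\cite{ZZS17,ZZHS19}, with constructions that build on other superadditive channels. The dephrasure channel \cite{LLS18} is a non-degradable hybrid with superadditive coherent information, so it already contradicts the broadest reading of the conjecture. Neither source of superadditivity is available to a degradable channel with a qubit input, since both its coherent information \cite{DS05} and its Holevo information \cite{ZW26} are additive. For the quantum and private capacities, Refs.~\cite{CEMOPS15,ES15} construct, for each $n$, a channel for which $n$ letters are too few. There the channel changes with $n$, while here it is fixed. We know of no earlier explicit channel whose dynamic capacity region has been shown to differ from all of its $n$-letter regions.

Our negative results borrow two ideas. One is the logarithmic singularity of the entropy near pure states, as exploited by Siddhu and Griffiths \cite{SG21,Sid21}. The other is the use of $W$ states as inputs, which Filippov applied to the coherent information of polarization-dependent loss \cite{Fil22}. The additional step needed here is a converse: we find the exact exponent of the $n$-letter optimum at the edge of the window and show that it never reaches its supremum.

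Sections~\ref{sec:def} and \ref{sec:formula} fix notation and recall the capacity formula, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:additive} proves additivity outside the window, and Section~\ref{sec:mixed} finds the region of the mixed erasure and phase-erasure channel. Section~\ref{sec:window} proves superadditivity inside the window, and Section~\ref{sec:unbounded} proves that regularization can be unbounded. We end with open problems.

\section{Definitions and notation}\label{sec:def}

All systems are finite-dimensional, logarithms are natural, and $h$ is the binary entropy. We write $H(A)$, $H(A|B)$, $I(A;B)$, and $I(A\rangle B)=-H(A|B)$ for the usual entropic quantities. Data processing means that a channel acting on $B$ cannot decrease $H(A|B)$. For a positive semidefinite matrix $X$ we set
\[
\widehat H(X)\equiv(\Tr X)\,H(X/\Tr X),\qquad \Phi(X)\equiv\Tr(X-X\ln X).
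\]
For $b>0$ the second function satisfies
\begin{equation}\label{eq:scale}
\Phi(bX)=b\,\Phi(X)+b\ln(1/b)\Tr X.
\end{equation}

A channel has input $A$, output $B$, and environment $E$. It is degradable if a further channel turns $B$ into $E$, and antidegradable if a channel turns $E$ into $B$. An antidegradable channel has $H(B)\leq H(E)$ on every input.

A Hadamard channel $\Had$ is one with an entanglement-breaking complement \cite{KMNR07}. Up to an isometry on the output, it has an isometric extension
\[
\sum_y\ket y^{B'}\ket{\psi_y}^{E'}\bra{\phi_y}^{A},\qquad\sum_y\proj{\phi_y}=I.
\]
Let $Y$ be the outcome of the rank-one measurement $\{\proj{\phi_y}\}$. We obtain $Y$ by measuring $B'$, and we can prepare $E'$ from $Y$. There is therefore a chain of channels
\begin{equation}\label{eq:chain}
A\to B'\to Y\to E'.
\end{equation}

\begin{definition}[Hybrid channel]
Let $a,\delta,\epsilon\geq0$ sum to one, with $\epsilon<1$. A hybrid with weights $(a,\delta,\epsilon)$ is a channel
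\[
\N(\rho)=a\rho\oplus\delta\,\Had(\rho)\oplus\epsilon\Tr\rho,
\]
where $\Had$ is a Hadamard channel.
\end{definition}

In the three branches the environment receives nothing, $E'$, and $A$, respectively. Both sides learn the branch, and its entropy cancels from the capacity formula. We therefore condition all entropies on the branches, without showing this in the notation.

Our counterexamples all come from one family.

\begin{definition}[Lossy weak measurement]
For $0<q<1/2$, let $p(y|z)$ be the binary symmetric channel with error probability $q$. The channel $\W_q$ is the hybrid with a qubit input and
\[
\Had(\rho)=\sum_{y=0,1}K_y\rho K_y\otimes\proj y,\qquad K_y=\sum_{z=0,1}\sqrt{p(y|z)}\,\proj z.
\]
We write $L\equiv(1-q)/q$.
\end{definition}

This $\Had$ is a Hadamard channel because its environment receives only the classical outcome.

We need two known consequences of strong subadditivity and include their short proofs. The first is the monotonicity of discord under channels on the unmeasured system \cite{Pia12}.

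\begin{lemma}\label{lem:discord}
Let $Y$ be the outcome of a rank-one measurement on $A$. Then $\Delta_W\equiv H(W|Y)-H(W|A)$ is non-negative and does not increase under channels on $W$.
\end{lemma}

\begin{proof}
Non-negativity is data processing. Apply the isometry $\sum_y\ket y\bra{\phi_y}$ to $A$. The relative entropy between the resulting state and its dephasing in the basis $\{\ket y\}$ is $H(YW)-H(AW)$. It is monotone under channels on $W$, and it differs from $\Delta_W$ by $H(Y)-H(A)$, which such channels do not change.
\end{proof}

The second is a variant of the subset-entropy inequalities in Refs.~\cite{GHW22,MW23,Wil26}. Take a state on $d$-dimensional systems $A_1\cdots A_n$, and let $Z_j$ be $A_j$ measured in a fixed basis. Draw independent $\xi_j$ uniformly from $[0,1]$. Let $G_j(\theta)$ be $Z_j$ if $\xi_j\leq\min\{\theta,\delta\}$, be $A_j$ if $\delta<\xi_j\leq\theta$, and be trivial otherwise. Define
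\[
\psi_\delta(\theta)\equiv\Ex\,H\big(G_1(\theta)\cdots G_n(\theta)\big).
\]

\begin{lemma}\label{lem:subset}
The function $\psi_\delta$ is concave on $[0,1]$, vanishes at zero, and has slope at most $n\ln d$.
\end{lemma}

\begin{proof}
The function is continuous. Its derivative is $\sum_j\Ex\,H(Z_j|G_{\neq j}(\theta))$ for $\theta<\delta$ and $\sum_j\Ex\,H(A_j|G_{\neq j}(\theta))$ for $\theta>\delta$. The conditioning systems grow with $\theta$, and $H(A_j|W)\leq H(Z_j|W)\leq\ln d$ for every $W$. So the derivative is non-increasing and at most $n\ln d$.
\end{proof}

\section{The quantum dynamic capacity formula}\label{sec:formula}

A triple $(C,Q,E)$ lists net rates of classical communication, quantum communication, and entanglement, with consumption counted as negative. For an ensemble of pure states on a reference $R$ and the input $A$, with classical label $X$, consider the triples satisfying
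\begin{equation}\label{eq:region}
C+2Q\leq I(RX;B),\qquad Q+E\leq I(R\rangle BX),\qquad C+Q+E\leq I(X;B)+I(R\rangle BX).
\end{equation}
Let $\mathcal C^{(1)}(\N)$ be the union of these sets over all ensembles. We call $\frac1n\mathcal C^{(1)}(\N^{\otimes n})$ the $n$-letter region. The dynamic capacity theorem \cite{HW10,WH12} states that the capacity region $\mathcal C_{\mathrm{CQE}}(\N)$ is the closure of the union of the $n$-letter regions.

A \emph{direction} is a pair $(s,t)$ with $s,t\geq0$ and $r\equiv1-s-t\geq0$. Let $D_{s,t}(\N)$ be the maximum of
\[
s(C+2Q)+t(Q+E)+r(C+Q+E)
\]
over $\mathcal C^{(1)}(\N)$. The three bounds in \eqref{eq:region} can be met with equality at once. Expanding them gives
\begin{equation}\label{eq:D}
D_{s,t}(\N)=\max_{\{p_x,\rho_x\}}\Big[(1-t)H(B)_{\bar\rho}+\sum_xp_xf_\N(\rho_x)\Big],\qquad
f_\N(\rho)\equiv sH(A)_\rho+tH(B)_\rho-H(E)_\rho,
\end{equation}
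where the $\rho_x$ are states on $A$ with average $\bar\rho$. The formula of Ref.~\cite{WH12} is $D_{s,t}/s$, with $\lambda=t/s$ and $\mu=r/s$. Our normalization also includes the limit $s=0$. The directions with $s=0$ describe the classical-quantum trade-off without entanglement, and those with $t=0$ describe the classical capacity with limited entanglement.

Product ensembles show that $D_{s,t}$ is superadditive. We say that $\N$ is \emph{additive in the direction} $(s,t)$ if $D_{s,t}(\N^{\otimes n})=nD_{s,t}(\N)$ for all $n$. The capacity region is closed and convex, and it is stable under decreasing the three left-hand sides of \eqref{eq:region}. It is therefore determined by the limits $\lim_nD_{s,t}(\N^{\otimes n})/n$.

\section{The main theorems}\label{sec:results}

For given weights, the \emph{window} is the set of directions with
\begin{equation}\label{eq:window}
s+ta<\epsilon<s+t(1-\epsilon).
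\end{equation}

\begin{theorem}[The boundary of additivity]\label{thm:boundary}
Fix weights $(a,\delta,\epsilon)$ and a direction $(s,t)$.
\begin{enumerate}
\item Every hybrid with these weights is additive in this direction if one of the following holds:
\begin{enumerate}
\item $t=0$;
\item $a\geq\epsilon$ and $s+ta\geq\epsilon$;
\item $\epsilon\leq1/2$ and $s+t(1-\epsilon)\leq\epsilon$.
\end{enumerate}
\item If the direction lies in the window, then $\W_q$ is not additive in it for all sufficiently small $q$.
\end{enumerate}
In particular, when $a\geq\epsilon$, all hybrids with these weights are additive in a direction if and only if it lies outside the window.
\end{theorem}

A hybrid with $a\geq\epsilon$ is degradable. The receiver degrades $B'$ to $E'$, keeps a noiseless output with probability $\epsilon/a$ and discards it otherwise, and relabels the branches.

\begin{theorem}[Unbounded regularization]\label{thm:unbounded}
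Let $\delta,\epsilon>0$. Choose $s\geq0$ and $t_0>0$ with $s+t_0<1$ and $s+t_0(1-\epsilon)=\epsilon$. Suppose that
\begin{equation}\label{eq:condition}
t_0\,k\Big(\frac L{1-\epsilon}\Big)\Big[a+\delta\Big(L-1+\frac1L\Big)-(1-\epsilon)^2\Big]>(1-\epsilon)^2,
\qquad k(c)\equiv\frac{c\ln c-c+1}{(c-1)^2}.
\end{equation}
Then for every $n$ there is an $m$ such that, for all $t>t_0$ sufficiently close to $t_0$,
\[
\frac1mD_{s,t}(\W_q^{\otimes m})>\frac1nD_{s,t}(\W_q^{\otimes n}).
\]
Consequently, $\mathcal C_{\mathrm{CQE}}(\W_q)$ is strictly larger than the closed convex hull of any finite collection of its $n$-letter regions.
\end{theorem}

A suitable pair $(s,t_0)$ always exists, and the left side of \eqref{eq:condition} grows like $\ln L$. The theorem thus applies to all weights with $\delta,\epsilon>0$ once $q$ is small enough.

\begin{corollary}\label{cor:example}
Let $a=\delta=\epsilon=1/3$ and $q=1/200$. The channel $\W_q$ is degradable, and its classical capacity, quantum capacity, and classical capacity with limited entanglement are single-letter. For every $n$, it achieves a triple $(C,Q,0)$ with $C\geq0$ and $Q>0$ outside its $n$-letter region.
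\end{corollary}

\begin{proof}
The first claims follow from parts 1(a) and 1(b) of Theorem~\ref{thm:boundary}. For the last, take $s=0$ and $t_0=1/2$. Then $L=199$, $k(298.5)>0.0158$, and the bracket in \eqref{eq:condition} exceeds $65$. The left side thus exceeds $0.51>4/9$. Since $D_{0,t}$ is the maximum of $(1-t)I(X;B)+I(R\rangle BX)$, an optimal $m$-letter ensemble gives the triple $\frac1m(I(X;B),I(R\rangle BX),0)$, which satisfies \eqref{eq:region} after rescaling. Its quantum rate is positive because the Holevo information is additive.
\end{proof}

For $\epsilon\geq1/2$ a hybrid is antidegradable, so its classical-quantum trade-off is trivial. By part 1(a), both of the trade-off curves studied in Ref.~\cite{BHTW10} are then single-letter. Theorem~\ref{thm:unbounded} shows that this fact alone does not make the triple trade-off single-letter.

The conjecture does hold, for all weights, when the Hadamard branch is complete dephasing. This is the mixed erasure and phase-erasure channel of Ref.~\cite{BDS97}.

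\begin{theorem}\label{thm:mixed}
Let $\Had$ be complete dephasing in dimension $d$. For all weights, the hybrid is additive in every direction. Its capacity region consists of the triples such that, for some $p\in[0,1]$,
\begin{align*}
C+2Q&\leq(1-\epsilon+pa)\ln d,\\
Q+E&\leq p(a-\epsilon)\ln d,\\
C+Q+E&\leq\big(1-\epsilon-p(\epsilon+\delta)\big)\ln d.
\end{align*}
\end{theorem}

\section{Single-letter directions for hybrid channels}\label{sec:additive}

This section proves part 1 of Theorem~\ref{thm:boundary}. As in the proof for Hadamard channels \cite{BHTW10,WH12}, we condition the remaining inputs on the measurement $Y$ in \eqref{eq:chain}. The erasure branch leaves error terms, which Lemma~\ref{lem:discord} controls.

\subsection{Directions with $s+ta\geq\epsilon$}

Let $\rho$ be a state on $A_1A_2$. Let a hybrid $\N$ act on $A_1$, and let any channel $\M$ act on $A_2$. Write $\rho_1,\rho_2$ for the marginals, $f_\M(\rho|Y)$ for the average of $f_\M$ over the states of $A_2$ given $Y$, and $J_W\equiv I(Y;W)$. Then
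\begin{align}
f_{\N\otimes\M}(\rho)-f_\N(\rho_1)
&=sH(A_2|A_1)+t\big[aH(B_2|A_1)+\delta H(B_2|B')+\epsilon H(B_2)\big]\nonumber\\
&\qquad-\big[aH(E_2)+\delta H(E_2|E')+\epsilon H(E_2|A_1)\big]\nonumber\\
&\leq f_\M(\rho|Y)-\big(s\Delta_{A_2}+ta\Delta_{B_2}-\epsilon\Delta_{E_2}\big)+t\epsilon J_{B_2}-aJ_{E_2}.\label{eq:key}
\end{align}
The equality is the chain rule in each branch. The inequality uses \eqref{eq:chain}, which gives $H(B_2|B')\leq H(B_2|Y)$ and $H(E_2|E')\geq H(E_2|Y)$. It also uses the identities $H(W|A_1)=H(W|Y)-\Delta_W$ and $H(W)=H(W|Y)+J_W$.

Suppose first that $t=0$ and $s\geq\epsilon$. Lemma~\ref{lem:discord} gives $\Delta_{A_2}\geq\Delta_{E_2}\geq0$, so
\begin{equation}\label{eq:t0}
f_{\N\otimes\M}(\rho)\leq f_\N(\rho_1)+f_\M(\rho|Y).
\end{equation}

Suppose next that $a\geq\epsilon$, that $s+ta\geq\epsilon$, and that $\M$ is degradable. Then $\Delta_{A_2}\geq\Delta_{B_2}\geq\Delta_{E_2}\geq0$, so the term in parentheses in \eqref{eq:key} is non-negative. Also,
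\[
t\epsilon J_{B_2}-aJ_{E_2}\leq\epsilon\big(sJ_{A_2}+tJ_{B_2}-J_{E_2}\big)=\epsilon\big[f_\M(\rho_2)-f_\M(\rho|Y)\big].
\]
We conclude that
\begin{equation}\label{eq:deg}
f_{\N\otimes\M}(\rho)\leq f_\N(\rho_1)+(1-\epsilon)f_\M(\rho|Y)+\epsilon f_\M(\rho_2).
\end{equation}

In both \eqref{eq:t0} and \eqref{eq:deg}, the terms with $f_\M$ form an average over an ensemble with mean $\rho_2$. Apply the relevant bound to each $\rho_x$ in \eqref{eq:D}, and use subadditivity for $H(B_1B_2)_{\bar\rho}$. The result is $D_{s,t}(\N\otimes\M)\leq D_{s,t}(\N)+D_{s,t}(\M)$. Induction with $\M=\N^{\otimes(n-1)}$ proves case (b), and it proves case (a) for $s\geq\epsilon$.

\subsection{Directions in which pure inputs are optimal}

\begin{lemma}\label{lem:partial}
Take a state on $C_1\cdots C_n$. Let $Y_j$ be the outcome of a rank-one measurement on $C_j$, and let $E'_j$ be a pure state prepared from $Y_j$. If $T$ contains each index independently with probability $\theta$, then
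\[
\Ex\,H(C_TE'_{T^c})\geq\theta H(C_1\cdots C_n)+(1-\theta)\sum_jH(E'_j|Y_{<j}).
\]
\end{lemma}

\begin{proof}
The case $\theta=1$ is trivial. Otherwise, $C_TE'_{T^c}$ is the environment of $n$ hybrids with weights $(0,1-\theta,\theta)$. In the direction $(\theta,0)$, one such hybrid has $f=-(1-\theta)H(E')$. Apply \eqref{eq:t0} repeatedly.
\end{proof}

The identity is a Hadamard channel, and so is a flagged mixture of Hadamard channels. In this subsection we may therefore absorb the noiseless branch into $\Had$ and take $a=0$. Let $e(\rho)$ be the least average of $H(E')$ over ensembles with mean $\rho$. It is convex and is attained on pure states, so the Holevo information is
\[
\chi(\N)=\max_\rho\big[H(B)_\rho-(1-\epsilon)e(\rho)\big].
\]
We claim that every state $\rho$ on $A^n$, with marginals $\rho_j$, satisfies
\begin{equation}\label{eq:pure}
f_{\N^{\otimes n}}(\rho)\leq-(1-t)(1-\epsilon)\sum_je(\rho_j)
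\end{equation}
in the directions $(0,0)$ and $(\epsilon,0)$. If $\epsilon\leq1/2$, we claim it also in the direction $(0,\theta)$, where $\theta\equiv\epsilon/(1-\epsilon)$.

For $(\epsilon,0)$, use Lemma~\ref{lem:partial} with $C_j=A_j$, together with $H(E'_j|Y_{<j})\geq e(\rho_j)$. The direction $(0,0)$ follows because $H(A^n)\geq0$.

For $(0,\theta)$, assign each index independently to $T$, $T'$, or $U$, with probabilities $\epsilon$, $\epsilon$, and $1-2\epsilon$. Fix $U$. On the other indices, $\tilde B\equiv B'_{T'}$ and $\tilde E\equiv A_TE'_{T'}$ are the output and environment of hybrids with erasure probability $1/2$. These are antidegradable: apply $\Had$ to $A_T$ and exchange the labels $T$ and $T'$. Let $G$ be the environment of this antidegrading map. Then
\begin{equation}\label{eq:anti}
H(\tilde EE'_U)-H(\tilde BE'_U)=H(G|\tilde BE'_U)\geq H(G|\tilde BY_U)=H(\tilde E|Y_U)-H(\tilde B|Y_U)\geq0.
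\end{equation}
The first inequality is data processing along $Y_U\to E'_U$. The second is antidegradability, applied for each value of $Y_U$. Now put $S=T'\cup U$. We have
\[
H(E^n)=\Ex\,H(A_TE'_{T'}E'_U)\geq\Ex\,H(B'_{T'}E'_U)\geq\Ex\Big[\theta H(B'_S)+(1-\theta)\sum_{j\in S}e(\rho_j)\Big].
\]
The first inequality is \eqref{eq:anti}. The second is Lemma~\ref{lem:partial} for fixed $S$ with $C_j=B'_j$, because each index of $S$ lies in $T'$ with probability $\theta$. Since $\Ex\,H(B'_S)=H(B^n)$, this is \eqref{eq:pure}.

Both sides of \eqref{eq:pure} are affine in $(s,t)$, so it holds on the convex hull of these directions. That covers case (c) and the rest of case (a). Subadditivity of $H(B^n)$ and convexity of $e$ now give
\[
D_{s,t}(\N^{\otimes n})\leq n(1-t)\chi(\N)\leq nD_{s,t}(\N),
\]
where the last step restricts \eqref{eq:D} to pure states. Part 1 of Theorem~\ref{thm:boundary} is proved.

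\section{The dynamic capacity region of the mixed erasure channel}\label{sec:mixed}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
In the dephasing branch, the receiver and the environment both obtain $Z_j$. Hence $H(B^n)=\psi_\delta(1-\epsilon)$ and $H(E^n)=\psi_\delta(\epsilon+\delta)$. Also $H(A^n)\leq\psi_\delta(1)$, because dephasing does not decrease entropy. Put $w\equiv s+t(1-\epsilon)-\epsilon-\delta$. For $w\geq0$,
\[
f\leq s\psi_\delta(1)+t\psi_\delta(1-\epsilon)+r\psi_\delta(0)-\psi_\delta(\epsilon+\delta)
\leq\psi_\delta(\epsilon+\delta+w)-\psi_\delta(\epsilon+\delta)\leq nw\ln d.
\]
The second inequality is the concavity in Lemma~\ref{lem:subset}, and the third is the bound on the slope.

The directions with $w\leq0$ form a polygon. Each of its vertices has $w=0$, or is $(0,0)$, or is $(0,1)$ with $a\leq\epsilon$. We have $f\leq0$ at each of them, in the last case because the channel is then antidegradable. So $f\leq0$ on the whole polygon. Since $H(B^n)\leq n(1-\epsilon)\ln d$,
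\[
D_{s,t}(\N^{\otimes n})\leq n\big[(1-t)(1-\epsilon)+\max\{w,0\}\big]\ln d.
\]
For one letter, use a maximally entangled input with probability $p$ and a uniformly random basis state otherwise. This ensemble gives the three bounds in the theorem. It attains the value above with $p=1$ if $w\geq0$ and with $p=0$ if $w\leq0$. The stated region is closed and convex, so it equals the capacity region.
\end{proof}

\section{Superadditivity inside the window}\label{sec:window}

From now on the channel is $\W_q$. Let $T$ be the set of erased positions and $S$ its complement. Let $Y$ now denote the string of outcomes of the weak measurements, and let $Z$ denote the input string in the computational basis. Define
\begin{equation}\label{eq:F}
F_n(\rho)\equiv sH(A^n)+tH(A_S|Y)-H(A_T|Y)-(1-t)I(Z;Y),
\end{equation}
where the conditional entropies refer to the post-measurement state. We also write
\[
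\eta\equiv s+t(1-\epsilon)-\epsilon .
\]

\begin{lemma}\label{lem:reduce}
$D_{s,t}(\W_q^{\otimes n})=n(1-t)(1-\epsilon)\ln2+\max_\rho F_n(\rho)$, and $F_n$ is invariant under Pauli operators on the input.
\end{lemma}

\begin{proof}
We have $H(B^n)=H(Y)+H(A_S|Y)$, $H(E^n)=H(Y)+H(A_T|Y)$, and $H(Y)=I(Z;Y)+n\delta h(q)$. Thus $f=F_n-(1-t)n\delta h(q)$. A phase flip commutes with both $K_y$, and a bit flip exchanges them, so the channel is Pauli covariant. By concavity, the maximally mixed input maximizes $H(B^n)$, with value $n[(1-\epsilon)\ln2+\delta h(q)]$. The Pauli orbit of a maximizer of $F_n$ maximizes both terms of \eqref{eq:D} at once.
\end{proof}

It is convenient to average as if the input were $\ket{0^n}$. Let $\Ex_0$ be the expectation over the branches and over outcomes drawn from $p(\cdot|0)$. Set $\ell_j=p(y_j|1)/p(y_j|0)$ at measured positions and $\ell_j=1$ elsewhere. We identify a string $z$ with the set of its ones, and we put $\ell_z=\prod_{j\in z}\ell_j$ and $\Lambda=\sum_z\sqrt{\ell_z}\proj z$. The Kraus operator for the outcome string $y$ is $\sqrt{p(y|0^n)}\,\Lambda$, so
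\begin{equation}\label{eq:tilt}
H(A_U|Y)=\Ex_0\,\widehat H\big(\Tr_{U^c}\Lambda\rho\Lambda\big),\qquad U=S,T.
\end{equation}
Let $P^B$ and $P^E$ be the random $n\times n$ diagonal matrices with entries $P^B_j=\ell_j1\{j\in S\}$ and $P^E_j=1\{j\in T\}$. Each has independent, identically distributed entries. The entry $P^B_j$ takes the values
\[
0,\quad1,\quad1/L,\quad L\qquad\text{with probabilities}\qquad\epsilon,\quad a,\quad\delta(1-q),\quad\delta q.
\]
Its mean is $1-\epsilon$, and its variance is the bracket in \eqref{eq:condition}. The entry $P^E_j$ has mean $\epsilon$.

The mechanism behind superadditivity is as follows. A rare excitation $\ket1$ is worth about $\eta\ln(1/b)$ when it has probability $b$, but a measurement that nearly detects it costs about $\ln L$. Spreading the excitation coherently over many positions makes each measurement less informative.

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:boundary}]
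Put $\vartheta\equiv\epsilon-s-ta$. In the window, $\vartheta$ and $\eta$ are positive and $\vartheta+\eta=t\delta$. In particular, $\delta/\eta>1$.

\emph{One letter.} Let $v=\det\rho\in[0,1/4]$. With the entropies now evaluated in the measured branch,
\[
F_1(\rho)=-\vartheta H(\rho)+t\delta H(A|Y)-(1-t)\delta I(Z;Y).
\]
A qubit state with eigenvalues $\nu,1-\nu$ and determinant $u$ has $h(\nu)-u\ln(1/u)=-\nu^2\ln\nu-(1-\nu)^2\ln(1-\nu)$. Therefore
\begin{equation}\label{eq:det}
u\ln(1/u)\leq h(\nu)\leq u\ln(1/u)+2u.
\end{equation}
The outcome probabilities satisfy $p_0p_1\geq\max\{q(1-q),v\}$, so $x\equiv q(1-q)v/(p_0p_1)\leq\min\{q,v\}$. Also $\det(K_y\rho K_y)=q(1-q)v$. Then
\begin{align*}
H(A|Y)&\leq\sum_y\frac{q(1-q)v}{p_y}\Big[\ln\frac{p_y^2}{q(1-q)v}+2\Big]\\
&\leq x\Big[\ln\frac{qv}{x^2}+4\Big]\leq\min\{q,v\}\big(|\ln(q/v)|+4\big).
\end{align*}
The first inequality is \eqref{eq:det}. The second uses $p_1\ln p_0+p_0\ln p_1=\ln(p_0p_1)+h(p_0)$. The third holds because the preceding expression increases with $x$ for $x\leq\sqrt{qv}$.

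If $v\geq q$, then $\ln(v/q)+4\leq4\sqrt{v/q}$ gives $F_1\leq\sqrt v\,[4\sqrt q-\vartheta\sqrt v\ln(1/v)]$. The minimum of $\sqrt v\ln(1/v)$ on $[q,1/4]$ is at an endpoint, so $F_1\leq0$ on this range when $q$ is small.

If $v\leq q$, note that both diagonal entries of $\rho$ are at least $v$. For small $q$ this gives
\[
I(Z;Y)\geq h\big(q+(1-2q)v\big)-h(q)\geq(1-2q)v\,h'(2q)\geq v\big(\ln(1/q)-1\big).
\]
Hence $F_1\leq v[\eta\ln(1/v)-\delta\ln(1/q)+4]$. For every real $\Psi$,
\begin{equation}\label{eq:max}
\max_{b\geq0}\big[\eta b\ln(1/b)+b\Psi\big]=\eta\,e^{\Psi/\eta-1}.
\end{equation}
Combining the two ranges of $v$, we obtain for small $q$
\begin{equation}\label{eq:one}
\max F_1\leq e^{4/\eta}q^{\delta/\eta}.
\end{equation}

\emph{Many letters.} Fix an integer $m>e^{7/\vartheta}$. Let $\ket{W_m}$ be the uniform superposition of the $m$ strings of weight one, and take
\[
\rho=(1-b)\proj{0^m}+b\proj{W_m},\qquad b=e^{-3/\eta}m^{t\delta/\eta}q^{\delta/\eta}.
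\]
Since $\delta/\eta>1$, we have $bL\to0$ as $q\to0$. Put $X_B=\Tr P^B/m$ and $X_E=\Tr P^E/m$. For $U=S$, the matrix in \eqref{eq:tilt} has eigenvalues $1-b+bX_E$ and $bX_B$, apart from zeros. For $U=T$, the roles of $X_B$ and $X_E$ are exchanged. Comparing each $p(\cdot|z)$ with $p(\cdot|0^m)$ gives $I(Z;Y)\leq b\delta\ln L$. Therefore, as $q\to0$,
\[
F_m(\rho)\geq b\big[\eta\ln(e/b)-t\,\Ex_0X_B\ln X_B+\Ex_0X_E\ln X_E-(1-t)\delta\ln L-o(1)\big].
\]
Here $X_E\ln X_E\geq-1/e$. For $L\geq m$, we also have
\[
\Ex_0X_B\ln X_B=\Ex_0P^B_1\ln X_B\leq\Ex_0P^B_1\ln(1+P^B_1/m)\leq\ln2+\delta\ln(L/m).
\]
The equality holds by symmetry. The first inequality is Jensen's inequality in the other entries, and the second uses the distribution of $P^B_1$. Thus, for small $q$,
\[
F_m(\rho)\geq b\big[\eta\ln(1/b)-\delta\ln(1/q)+t\delta\ln m-2\big]=b .
\]
Since $t\delta/\eta=1+\vartheta/\eta$ and $m^\vartheta>e^7$, this exceeds $m$ times the bound \eqref{eq:one}. Lemma~\ref{lem:reduce} completes the proof.
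\end{proof}

\section{No finite number of channel uses suffices}\label{sec:unbounded}

We now fix $q$, $s$, and $t_0$ as in Theorem~\ref{thm:unbounded} and let $t$ decrease to $t_0$, so that $\eta=(t-t_0)(1-\epsilon)$ decreases to zero. The proof has three steps. We show that the optimal $n$-letter inputs approach basis states. We then expand $F_n$ near a basis state, which reduces the problem to a function of $n\times n$ density matrices. Finally, we show that the supremum of this function over all $n$ is not attained.

\subsection{Optimal inputs approach basis states}

\begin{lemma}\label{lem:edge}
At $t=t_0$ we have $F_n(\rho)\leq0$, with equality exactly for the computational basis states.
\end{lemma}

\begin{proof}
The channel $\W_q$ is an erasure channel followed by further processing. Its coherent information therefore satisfies $H(B^n)-H(E^n)\leq\psi_0(1-\epsilon)-\psi_0(\epsilon)$. Also $H(E^n)=\psi_0(\epsilon)+H(Y|A_T)$. Hence
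\begin{align*}
f&=sH(A^n)+t_0\big[H(B^n)-H(E^n)\big]-(1-t_0)H(E^n)\\
&\leq\big[s\psi_0(1)+t_0\psi_0(1-\epsilon)-\psi_0(\epsilon)\big]-(1-t_0)H(Y|A_T)\\
&\leq-(1-t_0)H(Y|A_T).
\end{align*}
The last inequality follows from Lemma~\ref{lem:subset} and $s+t_0(1-\epsilon)=\epsilon$. For each pattern of branches, $H(Y|A_T)$ is at least $h(q)$ times the number of measured positions, since the outcomes contain independent noise. So $F_n\leq0$. With probability $\delta^n>0$ every position is measured, and for that pattern the inequality is strict unless $Z$ is deterministic. Basis states give $F_n=0$.
\end{proof}

\subsection{Expansion near a basis state}

Let $\kappa\equiv(1-2q)\ln L>0$ be the relative entropy of $p(\cdot|1)$ with respect to $p(\cdot|0)$. For an $n\times n$ density matrix $\sigma$, define
\begin{equation}\label{eq:Psi}
\Psi(\sigma)\equiv s\,\Phi(\sigma)+t_0\,\Ex_0\Phi\big(\sqrt{P^B}\sigma\sqrt{P^B}\big)-\Ex_0\Phi\big(\sqrt{P^E}\sigma\sqrt{P^E}\big)-(1-t_0)\delta\kappa .
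\end{equation}
We identify $\mathbb C^n$ with the span of the strings of weight one.

\begin{lemma}\label{lem:expand}
Fix $n$. For each state $\rho$ with $\bra{0^n}\rho\ket{0^n}=1-\beta$, there are $b\in[0,\beta]$ and an $n\times n$ density matrix $\sigma$ such that
\begin{equation}\label{eq:expand}
F_n(\rho)\leq\eta\,b\ln(1/b)+b\big(\Psi(\sigma)+o(1)\big).
\end{equation}
The term $o(1)$ tends to zero uniformly in $\rho$ as $\beta,\eta\to0$. For $\rho=(1-b)\proj{0^n}+b\sigma$, the relation holds with equality.
\end{lemma}

\begin{proof}
All constants may depend on $n$ and the fixed parameters, but not on $\rho$ or $\eta$.

\emph{Entropy of a nearly pure matrix.} Let $\omega\geq0$ have the block form below, with a scalar $w=1+O(\beta)$ and with $\Tr M=O(\beta)$. We claim that
\begin{equation}\label{eq:schur}
\omega=\begin{pmatrix}w&x^\dagger\\x&M\end{pmatrix}\quad\Longrightarrow\quad\widehat H(\omega)=\Phi\big(M-xx^\dagger/w\big)+o(\beta).
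\end{equation}
Indeed, $\omega$ is congruent to $w\oplus(M-xx^\dagger/w)$ through a matrix $I+O(\sqrt\beta)$. By Ostrowski's theorem \cite{HJ}, corresponding eigenvalues agree up to factors $1+O(\sqrt\beta)$. If $\nu_i$ are the eigenvalues of $\omega$ other than the largest, then $\widehat H(\omega)=\sum_i\nu_i\ln(e/\nu_i)+O(\beta^2)$. Changing each $\nu_i$ by $O(\beta^{3/2})$ changes this sum by $o(\beta)$, which proves the claim.

\emph{The three quantum entropies.} For non-empty $z,z'$, let
\[
\Sigma_{zz'}\equiv\rho_{zz'}-\rho_{z\emptyset}\,\rho_{\emptyset z'}/(1-\beta).
\]
This matrix is positive semidefinite, and $\Sigma_{zz}\leq\rho_{zz}$. Write its restriction to the strings of weight one as $b\sigma$, where $\sigma$ is a density matrix. Then $b\leq\beta$. Let $\beta_2\equiv\sum_{|z|\geq2}\rho_{zz}$.

The matrix $\omega=\Tr_{U^c}\Lambda\rho\Lambda$ has $\omega_{\emptyset\emptyset}=1+O(\beta)$ and $\omega_{z\emptyset}=\sqrt{\ell_z}\rho_{z\emptyset}+O(\beta)$. Up to $O(\beta^{3/2})$, its Schur complement is thus the positive semidefinite matrix
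\[
(\Gamma_U)_{zz'}=\sqrt{\ell_z\ell_{z'}}\Big(\Sigma_{zz'}+\sum_{\emptyset\neq v\subseteq U^c}\ell_v\,\rho_{z\cup v,\,z'\cup v}\Big),\qquad\emptyset\neq z,z'\subseteq U.
\]
So \eqref{eq:schur} gives $\widehat H(\omega)=\Phi(\Gamma_U)+o(\beta)$. It also gives $H(A^n)=\Phi(\Sigma)+o(\beta)$.

Let $P$ be $P^B$ for $U=S$ and $P^E$ for $U=T$. The matrix $\Gamma_U$ differs from $b\sqrt P\sigma\sqrt P$, padded with zeros, by $O(\sqrt{\beta\beta_2})$. After division by $\beta$, both matrices lie in a fixed compact set, on which $\Phi$ is uniformly continuous. By \eqref{eq:scale},
\begin{equation}\label{eq:compare}
\Big|\Phi(\Gamma_U)-\Phi\big(b\sqrt P\sigma\sqrt P\big)-\big(\Tr\Gamma_U-b\Tr P\sigma\big)\ln\frac1\beta\Big|\leq\beta\,\varpi(\beta_2/\beta),
\end{equation}
where $\varpi$ is bounded on $[0,1]$ and $\varpi(x)\to0$ as $x\to0$. The same estimate compares $\Phi(\Sigma)$ with $\Phi(b\sigma)$.

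\emph{Strings of weight at least two.} Only these strings contribute to the trace difference in \eqref{eq:compare}. Averaging over the outcomes replaces each $\ell_z$ by one. A string $z$ then contributes $\Sigma_{zz}$ if it lies in $U$, and it contributes $\rho_{zz}$ if it meets both $U$ and $U^c$. So a string of weight $i\geq2$ contributes to $F_n$ the amount $\ln(1/\beta)$ times
\begin{equation}\label{eq:coef}
\big[s+t(1-\epsilon)^i-\epsilon^i\big]\Sigma_{zz}-(1-t)\big[1-\epsilon^i-(1-\epsilon)^i\big]\rho_{zz}.
\end{equation}
This expression is affine in $\Sigma_{zz}\in[0,\rho_{zz}]$. At $\Sigma_{zz}=0$ it is a strictly negative multiple of $\rho_{zz}$. At $\Sigma_{zz}=\rho_{zz}$ it equals $[(1-\epsilon)^i-t\epsilon^i-r]\rho_{zz}$.

At $t=t_0$, a random variable with values $0,\epsilon,1$ and probabilities $s,t,r$ has mean $t\epsilon+r=1-\epsilon$. It is not constant, because $t,r>0$. Jensen's inequality then gives $(1-\epsilon)^i<t\epsilon^i+r$. Hence there is a $c>0$ such that \eqref{eq:coef} is at most $-c\rho_{zz}$ for all $2\leq i\leq n$ and all small $\eta$. These terms and the errors in \eqref{eq:compare} together contribute at most
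\[
\beta\sup_{0\leq x\leq1}\big[2\varpi(x)-cx\ln(1/\beta)\big]=o(\beta).
\]

\emph{The classical term.} Let $\bar p$ be the distribution of $Y$. Averaging over the branches,
\[
I(Z;Y)=\sum_z\rho_{zz}D\big(p(\cdot|z)\,\|\,p(\cdot|0^n)\big)-D\big(\bar p\,\|\,p(\cdot|0^n)\big)=\delta\kappa\sum_z|z|\rho_{zz}-O(\beta^2).
\]
The last step holds because $p(\cdot|0^n)$ has full support and differs from $\bar p$ by $O(\beta)$. Note that $\sum_z|z|\rho_{zz}\geq\beta$.

We now collect the terms and apply \eqref{eq:scale} to the matrices containing $b\sigma$. The coefficient of $b\ln(1/b)$ is $s+t(1-\epsilon)-\epsilon=\eta$. Replacing $t$ by $t_0$ in the other terms costs $O(\eta\beta)$, so
\[
F_n(\rho)\leq\eta\,b\ln(1/b)+b\big[\Psi(\sigma)+(1-t_0)\delta\kappa\big]-\beta\big[(1-t_0)\delta\kappa-o(1)\big].
\]
The last bracket is eventually positive and $\beta\geq b$, so \eqref{eq:expand} follows. For $\rho=(1-b)\proj{0^n}+b\sigma$ we have $\beta=b$ and $\beta_2=0$, and every step is an equality up to $o(b)$.
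\end{proof}

\subsection{The optimal exponent is never attained}

\begin{lemma}\label{lem:gap}
Let $\Psi_\infty\equiv\epsilon\ln\epsilon-t_0(1-\epsilon)\ln(1-\epsilon)-(1-t_0)\delta\kappa$. Under \eqref{eq:condition}, $\Psi(\sigma)<\Psi_\infty$ for every $n$ and every $n\times n$ density matrix $\sigma$. Moreover, $\Psi(\proj{W_m})\to\Psi_\infty$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $P$ be $P^B$ or $P^E$, and let $\bar P$ be the mean of its entries. The matrix $X\equiv\sqrt\sigma P\sqrt\sigma$ has the same non-zero eigenvalues as $\sqrt P\sigma\sqrt P$. We regard it as a matrix on the support of $\sigma$, where its mean $\bar X=\bar P\sigma$ is invertible. Define the Jensen gap $G\equiv\Phi(\bar X)-\Ex_0\Phi(X)$, and write $G_B$ and $G_E$ for its two values. By \eqref{eq:scale} and $s+t_0(1-\epsilon)=\epsilon$, the terms with $\Phi(\sigma)$ cancel from \eqref{eq:Psi}. What remains is
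\[
\Psi(\sigma)=\Psi_\infty-t_0G_B+G_E .
\]
For $\sigma=\proj{W_m}$ we have $X=(\Tr P/m)\sigma$, so both gaps tend to zero by the law of large numbers.

It remains to show that $t_0G_B>G_E$ for every $\sigma$. We compare both gaps with one quadratic form, using an estimate of the type in Ref.~\cite{GR22}. For $\omega>0$ and Hermitian $V$, let
\[
g_\omega(V)\equiv\int_0^\infty\Tr\big[V(\omega+u)^{-1}V(\omega+u)^{-1}\big]\,du .
\]
This is the Hessian of $-\Phi$ at $\omega$. It is non-increasing in $\omega$ in the operator order, and $g_{c\omega}=g_\omega/c$. In Taylor's formula about $\bar X$ the linear term has mean zero, so
\[
G=\Ex_0\int_0^1(1-\tau)\,g_{(1-\tau)\bar X+\tau X}(X-\bar X)\,d\tau .
\]
If $0\leq X\leq c\bar X$, then the base point lies between $(1-\tau)\bar X$ and $(1-\tau+c\tau)\bar X$. Since $\int_0^1\frac{1-\tau}{1-\tau+c\tau}\,d\tau=k(c)$, we get
\[
k(c)\,\Ex_0\,g_{\bar X}(X-\bar X)\leq G\leq\Ex_0\,g_{\bar X}(X-\bar X).
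\]
The entries of $P$ are independent, so the cross terms vanish and
\[
\Ex_0\,g_{\bar X}(X-\bar X)=\frac{\operatorname{Var}P_1}{\bar P}\,\gamma,\qquad\gamma\equiv\sum_jg_\sigma\big(\sqrt\sigma\proj j\sqrt\sigma\big)>0.
\]
The upper bound for $P^E$ and the lower bound for $P^B$, with $c=L/(1-\epsilon)$, now read
\[
G_E\leq(1-\epsilon)\gamma,\qquad G_B\geq k\Big(\frac L{1-\epsilon}\Big)\frac{\operatorname{Var}P^B_1}{1-\epsilon}\,\gamma .
\]
Condition \eqref{eq:condition} then gives $t_0G_B>G_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Fix $n$, and let $\Psi_n$ be the maximum of $\Psi$ over $n\times n$ density matrices. By compactness and Lemma~\ref{lem:gap}, $\Psi_n<\Psi_\infty$. We can therefore choose $m$ and $\Psi'$ with
\[
\Psi_n<\Psi'<\Psi(\proj{W_m}).
\]
Lemma~\ref{lem:edge} and the equality case of Lemma~\ref{lem:expand} at $\eta=0$ show that $\Psi(\proj{W_m})\leq0$. So $\Psi'<0$.

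As $\eta\to0$, the function $F_n$ converges uniformly to its value at $t_0$, and its maximum is always non-negative. By Lemma~\ref{lem:edge}, its maximizers approach the set of basis states. By Pauli invariance we may take them to approach $\ket{0^n}$. Lemma~\ref{lem:expand} and \eqref{eq:max} then give
\[
\max F_n\leq e^{(\Psi_n+o(1))/\eta}.
\]
For $m$ letters, use $(1-b)\proj{0^m}+b\proj{W_m}$ with $b=e^{\Psi'/\eta}$, which tends to zero. The equality case of Lemma~\ref{lem:expand} gives
\[
\max F_m\geq e^{\Psi'/\eta}\big(\Psi(\proj{W_m})-\Psi'+o(1)\big).
\]
Since $\Psi'>\Psi_n$, we have $\frac1m\max F_m>\frac1n\max F_n$ for all small $\eta>0$. Lemma~\ref{lem:reduce} turns this into the stated inequality.

For a finite collection of block lengths, apply the inequality with $n$ a common multiple of them. By superadditivity, all of their regions lie in the half-space with bound $D_{s,t}(\W_q^{\otimes n})/n$, while the $m$-letter region does not.
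\end{proof}

\section{Conclusion}

For hybrids with $a\geq\epsilon$, we found exactly the directions in which the dynamic capacity formula is additive for every Hadamard branch. The conjecture of Ref.~\cite{WH12} is true for the mixed erasure and phase-erasure channel. If the complete measurement in that channel is replaced by a sufficiently accurate but imperfect one, with $\delta,\epsilon>0$, then no finite number of letters describes the region. Degradability and a qubit input do not prevent this.

Several questions remain. We have not computed the capacity region inside the window, and Theorem~\ref{thm:unbounded} does not rule out a finite formula of a different kind. The closed form of $\Psi_\infty$ suggests looking for one. We also do not know whether there is a single direction in which every finite block length fails. For weights with $a<\epsilon$, Theorem~\ref{thm:boundary} leaves some directions undecided. Finally, our argument uses the erasure flag, and it does not decide additivity for unflagged degradable channels such as amplitude damping.

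\end{document}
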